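# Tight Oracle Bounds for Move-making Algorithms on Convex Markov Random Fields

Claude

*Autonomous unpublished manuscript*

A move-making algorithm minimizes an energy by offering each node a list of labels, solving the restricted problem with a graph cut, and repeating. If all terms are convex and there are $K$ labels, steepest descent from the zero configuration is exact after $K-1$ binary moves. For total variation, $\lceil\log_2K\rceil$ moves are enough. We ask whether better lists can give a similar speed-up in general.

We prove that they cannot, if the algorithm learns about the energy only through its moves. With $q$ labels per node, the worst case on $K^{O(q)}$ nodes requires exactly $\lceil (K-1)/(q-1)\rceil$ moves, even with randomization and unlimited computation. This holds for finite $l_1$ energies on dense graphs. With hard constraints it holds on 8-connected grids, even if each move discloses the whole restricted function. Both constructions use exponentially large weights.

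If lists may have any length, their total length over all moves must be $\Omega(nK)$. Here the instances have $n=\mathrm{poly}(K)$ nodes, unit weights and hard constraints. In this measure, steepest descent and Ishikawa's single large cut are both optimal up to a constant factor.

## 1 Introduction

A *convex MRF function* on a graph $(\mathcal V,\mathcal E)$ with $n$ nodes is an energy

$$E(x)=\sum_{u\in\mathcal V}D_u(x_u)+\sum_{(u,v)\in\mathcal E}V_{uv}(x_v-x_u),\qquad x\in\{0,\dots,K-1\}^{\mathcal V},\tag{1}$$

whose terms are convex. We allow the value $+\infty$ and assume $E(0)<\infty$. An important case is

$$E(x)=\mathrm{const}+\sum w\,|x_u-c|+\sum w\,|x_v-x_u-c|,\tag{2}$$

where each term has its own weight $w\ge0$ and integer offset $c$. A node or a pair may carry several terms. Gradient-domain image stitching leads to energies of this form [14].

A *move* assigns to every node a nonempty list of labels $A_u$ and minimizes $E$ over $A=\prod_uA_u$. Its *size* is $\sum_u|A_u|$. It is a *$q$-move* if all lists have at most $q$ labels. A move can be computed by one minimum cut in a graph with $2+\sum_u(|A_u|-1)$ nodes [13, 23]. Expansion and swap moves [3], jump moves [14] and general fusion moves [17] have two labels per list. Range moves [16] have longer lists.

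**Algorithms** Ishikawa's construction [13] is a single move of size $nK$. At the other extreme, steepest descent [2, 18] uses 2-moves with lists $\{x_u,x_u\pm1\}$. Kolmogorov [14] proved that it needs only $O(K)$ of them, and that his bound is tight for that algorithm. Refinements appear in [15, 19]. Scaling gives $O(n\log K)$ binary moves [1, 15], which helps only when $K>n$. If all pairwise offsets in (2) vanish, the labels can be bisected simultaneously in $\lceil\log_2K\rceil$ binary moves [9, 12].

The tight example in [14] relies on labels changing by one unit per step. It says nothing about an algorithm that extrapolates, uses random proposals, or chooses a different step at each node. Such an algorithm might conceivably need only polylogarithmically many cuts.

**Our contributions** We show that the bound obtained from [14] cannot be improved by even one move. An algorithm may use randomness and unlimited computation, and its lists need not contain any earlier configuration. It accesses $E$ through one of two oracles:

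- The *solver* returns the minimum of $E$ over $A$ and all minimizers, or reports that $E$ is infinite on $A$.
- The *full oracle* returns $E(x)$ for every $x\in A$.

An evaluation of $E$ is a special move. With the full oracle, an algorithm can also minimize $E$ plus any function of its choice over $A$. A *round* is a set of moves submitted together.

**Theorem 1.** *Let $2\le q\le K$, $P\ge1$ and $0<\varepsilon<1$. Let $r\ge0$ be an integer with*

$$\Delta=K-1-r(q-1)>0.$$

*In each setting below there is a distribution of convex MRF functions, with at most $(KP/\varepsilon)^{O(q)}$ nodes and a unique minimizer $x^*$, that has the following property. Any algorithm that uses $r$ rounds of $P$ $q$-moves outputs a vector $y$ with $\|y-x^*\|_\infty<\Delta/2$ with probability at most $\varepsilon$.*

*(a) The algorithm has the full oracle. The graph is an 8-connected grid. There are hard constraints, all known to the algorithm.*

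*(b) The algorithm has the solver. The energy is finite and has the form (2), on a graph that may be dense.*

*In both settings the weights have $\mathrm{poly}(n)$ bits.*

After $r$ moves, steepest descent achieves error at most $\lceil\Delta/2\rceil$ (Proposition 4). It is therefore optimal for every budget $r$, and exact minimization takes precisely

$$\left\lceil\frac{K-1}{q-1}\right\rceil$$

moves in the worst case.

The theorem also applies to warm starts. If $K=2\rho+1$, the constant configuration $\rho$ has finite energy in our instances and is within distance $\rho$ of the optimum. Yet $2\rho$ binary moves are needed. So the linear dependence on prediction error in [21] is unavoidable in this model.

The other two theorems use no large weights. Call an energy a *unit energy* if it equals $-\sum_ux_u$ on a set defined by constraints $x_v\le x_u$, $x_v\le x_u+1$ and $x_u\le c$, and is infinite elsewhere.

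**Theorem 2.** *For $K\ge3$ and $0<\varepsilon<1$ there is a distribution of unit energies on $n=O(K^{10}\log(K/\varepsilon))$ nodes with the following property. Any algorithm that uses the solver on moves of total size less than $n(K-1)/2050$ finds the minimizer with probability at most $\varepsilon$.*

Here the lists are arbitrary, so a few nodes may receive many labels. The bound is matched up to a constant factor by one move with $K$ labels per node, and also by $K-1$ binary moves. In particular, polylogarithmically many solver calls of size $n\,\mathrm{polylog}(nK)$ do not suffice.

**Theorem 3.** *Consider unit energies with $n\ge17$ nodes and $K\ge4$ labels, and algorithms that use the solver on 2-moves.*

*(a) A deterministic exact algorithm needs more than $(\min\{n,K\}-4)/2$ moves.*

*(b) A randomized algorithm with success probability at least $1/2$ needs at least $(h-1)/4$ moves, where $h=\min\{K-1,\lfloor\sqrt{n/17}\rfloor\}$.*

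Part (a) is tight up to a constant factor for $K\le n$, and up to a factor $O(\log K)$ otherwise. Convex MRF functions are $L^\natural$-convex [18], so all the lower bounds hold for that larger class.

These are oracle bounds. They do not restrict algorithms that read the individual terms of (1), such as the primal-dual method of [14] or almost-linear time flow algorithms [7].

**Other related work** Lower bounds for parallel submodular minimization [5, 6] concern evaluations of functions of binary variables. One 2-move solves any such instance. Carmon et al. [4] study an oracle that minimizes a convex function over a Euclidean ball, and show that acceleration is possible there. A move is not local in this sense, because the labels in a list can be far apart. We know of no earlier lower bound for general moves beyond the logarithmic one obtained by counting returned configurations.

Our constructions borrow several ideas. The first gadget is based on the multicut example of Saks, Samorodnitsky and Zosin [22]. The gadget in section 4.2 adapts the labeling technique of Chuzhoy and Khanna [8]. Pointer chasing is a standard source of round lower bounds [20]. Simulating a monotone circuit by geometrically decreasing weights goes back to [11].

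**Outline** Section 2 gives the upper bound and the first gadget. Section 3 proves Theorem 1, and section 4 proves Theorems 2 and 3. Section 5 lists what remains open.

## 2 Steepest descent and gates

We use the following conventions.

- We put $H=K-1$, $\ell=q-1$ and $(z)_+=\max\{z,0\}$. We write $x(u)$ for $x_u$ when node names carry indices.
- A constraint $x(v)\le x(u)+c$ is a convex pairwise term with values $0$ and $+\infty$. We also view it as an arc $u\to v$ of length $c$. All our lengths are nonnegative.
- A random instance consists of a *public* part and a random *secret*. By averaging over the algorithm's random bits, it suffices to consider deterministic algorithms.

The matching upper bound is the argument of [14] applied to steps of length $\ell$. Its proof is in the Appendix.

**Proposition 4.** *Let $x^0=0$, and let $x^{i+1}$ minimize $E$ subject to $x^i\le x\le x^i+\ell\mathbf 1$. For each $r$, some global minimizer $x^*$ satisfies*

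$$x^r\le x^*\le x^r+(H-r\ell)_+\mathbf 1.$$

The rounded center of this box has the error claimed after Theorem 1.

A *gate* is a system of pairwise constraints on some *inner nodes* and on *terminals* $s_a,t_a$, $a\in[m]$. No arc enters an $s_a$. We call $a$ an *address*. Suppose that the nodes have lists of integers, not necessarily within $[0,H]$. An address $a$ is *$D$-open* if some configuration drawn from these lists satisfies the constraints and has

$$x(t_a)-x(s_a)\ge D.$$

We want gates in which any one address can be stretched to $H$, while short lists leave only a few addresses open.

**The cube gate** Let $m\ge q+1$. For every $I\subseteq[m]$ with $|I|=q+1$, and every $\xi\in\{0,\dots,H\}^I$, create an inner node $(I,\xi)$. Impose

$$\begin{aligned}|x(I,\xi)-x(I,\xi')|&\le1&&\text{if }\|\xi-\xi'\|_\infty=1,\\ x(I,\xi)&\le x(s_a)&&\text{if }a\in I,\ \xi_a=0,\\ x(t_a)&\le x(I,\xi)&&\text{if }a\in I,\ \xi_a=H.\end{aligned}$$

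**Lemma 5.** *(a) Fix $x(s_a)=\lambda\in\{0,\dots,H\}$ and $x(s_b)=H$ for all $b\ne a$. There is a componentwise greatest feasible extension with labels in $[0,H]$. It has $x(t_a)=H$ and $x(t_b)=\lambda$ for $b\ne a$.*

*(b) If all lists have at most $q$ elements, then at most $q$ addresses are $q$-open.*

*Proof.* (a) If $a\in I$, the constraints give $x(I,\xi)\le\min\{H,\lambda+\xi_a\}$. For each $b\ne a$, some inner node has $\xi_a=0$ and $\xi_b=H$, so $x(t_b)\le\lambda$. Meeting these bounds with equality, and giving label $H$ to all remaining nodes, is feasible.

(b) We use the $d$-dimensional Hex theorem [10]. If the points of $\{0,\dots,H\}^d$ are colored with colors $1,\dots,d$, then for some $a$ there is a path of color $a$ joining the faces $\xi_a=0$ and $\xi_a=H$. Consecutive points of the path are at $l_\infty$ distance one.

Suppose that $I$ consists of $q+1$ addresses that are $q$-open, with witnesses $x^a$. Each interval $[x^a(s_a),x^a(t_a)]$ contains at least $q+1$ integers. We can therefore pick pairwise distinct integers $\tau_a$, one from each interval.

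The list of a node $(I,\xi)$ misses some $\tau_a$. Give $\xi$ such a color $a$, and take the path provided by the Hex theorem. If its color is $a$, then along it $x^a$ starts at or below $\tau_a$, ends at or above $\tau_a$, and changes by at most one per step. So $x^a$ equals $\tau_a$ at some node of the path. This contradicts the color of that node. □

## 3 The exact number of moves

We build an energy whose minimizer follows a sequence of pointers through secret tables. Each pointer uses up $\ell$ labels of the range. Gates ensure that a move can read only a few entries of each table.

### 3.1 Construction

A *chain* contains cube gates numbered $k=0,\dots,r-1$, with terminals $s^k_a,t^k_a$. It also contains nodes $s^r_a$ and $u^k_{ab}$ for $a,b\in[m]$ and $k<r$. Its public constraints are those of the gates, together with

$$x(u^k_{ab})\le x(t^k_a),\qquad x(u^k_{ab})\le x(s^{k+1}_b).\tag{3}$$

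Its secret consists of an address $a_0$ and tables $T_0,\dots,T_{r-1}:[m]\to[m]$. The address and all table entries are independent and uniform. Put $a_{k+1}=T_k(a_k)$. The secret enters the energy through the penalty

$$x(s^0_{a_0})+\sum_{k<r}\sum_{a\in[m]}\Big(x(u^k_{a,T_k(a)})-x(s^k_a)-\ell\Big)_+.\tag{4}$$

Take $R$ disjoint chains with independent secrets. Let $n$ be the total number of nodes and $S(x)$ the sum of the penalties. We choose $m$ and $R$ in section 3.2.

Divide the nodes of all chains into groups $G_0,\dots,G_{2r}$. Group $G_{2k}$ contains the nodes $s^k_a$. Group $G_{2k+1}$ contains the other nodes of gate $k$ and the nodes $u^k_{ab}$. Define

$$L(x)=\sum_{i=0}^{2r}\sigma_i\,(nK)^{2r-i}\sum_{v\in G_i}x(v),$$

where $\sigma_i=+1$ for $i=2,4,\dots,2r$ and $\sigma_i=-1$ otherwise. One unit in the sum of a group outweighs all later groups together. Let $M$ be an integer greater than $\max L-\min L$, taken over $\{0,\dots,H\}^n$, and put

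$$F=MS+L.$$

**Lemma 6.** *Subject to the public constraints, $F$ has a unique minimizer $x^*$. In every chain and for all $k\le r$,*

$$x^*(s^k_{a_k})=k\ell,\qquad x^*(s^k_a)=H\quad(a\ne a_k).\tag{5}$$

*Proof.* Treat $S=0$ as an additional set of constraints. We fix the groups in order, using only constraints that involve the current and earlier groups. We will see that each group has a componentwise best choice: the greatest if $\sigma_i=-1$, and the least otherwise.

For $G_0$ the greatest choice is (5). Suppose (5) holds for some $k<r$. By Lemma 5(a), the greatest choice for $G_{2k+1}$ has

$$x(u^k_{ab})=\begin{cases}k\ell&\text{if }a\ne a_k,\\ (k+1)\ell&\text{if }a=a_k,\ b=a_{k+1},\\ H&\text{if }a=a_k,\ b\ne a_{k+1}.\end{cases}$$

Here we used $(k+1)\ell\le r\ell<H$. The least choice for $G_{2k+2}$ is $x(s^{k+1}_b)=\max_ax(u^k_{ab})$, which is (5) for $k+1$.

The resulting configuration is feasible and has $S=0$. Any other such configuration is worse in the first group where it differs, so it has larger $L$. A configuration with $S\ge1$ has larger $F$ by the choice of $M$. □

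By (5), a vector $y$ with $\|y-x^*\|_\infty<\Delta/2$ determines $a_r$ in every chain.

### 3.2 Following pointers

Consider the following game on the secrets. In round $j=1,\dots,r$, a player names at most $B$ entries of every table. The player is then told these entries, and also the address $a_{j-1}$ of every chain. After round $r$ the player guesses $a_r$ in every chain, and wins if all guesses are correct.

**Lemma 7.** *The probability of winning is at most $\big((Br^2+1)/m\big)^R$.*

*Proof.* Call a chain *lucky at step* $j\le r$ if the entry $T_{j-1}(a_{j-1})$ is named in one of the first $j$ rounds. Call it lucky at step $r+1$ if its guess is correct.

Condition on everything disclosed before step $j$. This determines the player's next choice, and it determines which chains have already been lucky. In each other chain, $a_{j-1}$ has not been disclosed. This is clear for $j=1$. For $j>1$ it holds because $a_{j-1}=T_{j-2}(a_{j-2})$ and that entry has not been named.

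These addresses are therefore independent and uniform. The corresponding chains become lucky independently, each with probability at most $\delta_j$. Here $\delta_j=jB/m$ for $j\le r$, and $\delta_{r+1}=1/m$.

If the player wins, every chain has a first lucky step. A prescribed sequence $(j_1,\dots,j_R)$ of first lucky steps has probability at most $\prod_i\delta_{j_i}$. Summing over all sequences gives $(\sum_j\delta_j)^R$. □

We now set

$$B=4qP,\qquad m=2(Br^2+1)+q,\qquad \Lambda=R(rm+1)K,$$

and take $R$ to be the least positive integer with

$$\Lambda^{rP}2^{-R}\le\varepsilon.\tag{6}$$

The game is then won with probability at most $2^{-R}$. Both $m$ and $R$ are polynomial in $KP/\varepsilon$. A gate has $\binom m{q+1}K^{q+1}$ inner nodes, so $n\le(KP/\varepsilon)^{O(q)}$.

### 3.3 The full oracle

**Theorem 1, part (a)** Let $E$ equal $F$ where the public constraints hold, and $+\infty$ elsewhere.

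Consider a $q$-move $A$, and an address $a$ that is not $q$-open in gate $k$ of some chain. For every feasible $x\in A$ and every $b$,

$$x(u^k_{ab})-x(s^k_a)\le x(t^k_a)-x(s^k_a)\le\ell.$$

The term of (4) belonging to $(k,a)$ thus vanishes on all feasible $x\in A$, whatever the value of $T_k(a)$.

Hence the restriction of $E$ to $A$ is determined by the addresses $a_0$ and the table entries at $q$-open addresses. The open addresses can be found without the secret. By Lemma 5(b) there are at most $q$ per table. A player of the game can therefore simulate the algorithm round by round, so the algorithm succeeds with probability at most $2^{-R}\le\varepsilon$.

It remains to place the instance on a grid. Take $n$ rows and $n+1$ columns, and write the $n$ nodes down the first column. Fill the later columns by running odd-even transposition sort so as to reverse this order.

Copies of a node in consecutive columns are 8-neighbors, and we constrain them to be equal. Any two nodes are exchanged at some point, so they are vertical neighbors in some column. We put their pairwise term there. Unary terms go in the first column. A move on the grid is equivalent to a move on the original instance in which each node receives the intersection of the lists of its copies. If an intersection is empty, the energy is infinite throughout the move. □

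### 3.4 Finite energies

Replacing hard constraints by large penalties needs a separate argument. An algorithm can now choose lists that force a violation, and might disable a gate in this way. We prevent this by penalizing all *implied* constraints, each with its own weight.

Let $d(u,v)$ be the shortest path distance in the graph of public constraints. Number the ordered pairs $u\ne v$ with $d(u,v)<\infty$ by $i(u,v)=0,1,2,\dots$, and put

$$\Phi(x)=\sum_{(u,v)}K^{i(u,v)}\big(x(v)-x(u)-d(u,v)\big)_+,\qquad E=M'\Phi+F,$$

where $M'$ is an integer greater than $\max F-\min F$. The unique minimizer of $E$ is the configuration of Lemma 6.

We have $(z)_+=(|z|+z)/2$. On $[0,H]$, a linear function of $x_u$ is a constant plus a nonnegative multiple of $|x_u|$ or $|x_u-H|$. So $E$ has the form (2).

Fix a $q$-move $A$, and let $Q$ be the set of minimizers of $\Phi$ over $A$. This set does not depend on the secret. The minimizers of $E$ over $A$ are the minimizers of $F$ over $Q$.

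Write $u\sim v$ if $x(v)-x(u)$ is constant on $Q$. This is an equivalence relation. The violations in $\Phi(x)$ are its digits in base $K$, so each violation is constant on $Q$. A positive violation forces $u\sim v$. Therefore

$$x(v)-x(u)\le d(u,v)\qquad\text{for all }x\in Q\text{ and }u\not\sim v.\tag{7}$$

The next lemma removes the remaining violations by translating the lists.

**Lemma 8.** *Mark each equivalence class "up" or "down". There is an integer vector $\delta$, nonnegative on up classes and nonpositive on down classes, such that $x+\delta$ satisfies all public constraints for every $x\in Q$.*

*Proof.* For $x\in Q$ define

$$y(v)=\begin{cases}\max_{w\sim v}\,\big(x(w)-d(v,w)\big)&\text{if the class of $v$ is up},\\ \min_{w\sim v}\,\big(x(w)+d(w,v)\big)&\text{if it is down}.\end{cases}$$

Differences within a class are constant on $Q$, so $\delta=y-x$ does not depend on $x$. Taking $w=v$ gives the signs of $\delta$.

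We show that $y(v)-y(u)\le d(u,v)$ whenever $d(u,v)$ is finite. For $u\sim v$ this follows from the triangle inequality. Let $u\not\sim v$. There are $v'\sim v$ and $u'\sim u$ with

$$y(v)\le x(v')-d(v,v'),\qquad y(u)\ge x(u')+d(u',u).$$

Indeed, take $v'=v$ if its class is down, and $u'=u$ if its class is up. In the other cases take the node attaining the extremum. Since $u'\not\sim v'$, (7) gives

$$y(v)-y(u)\le d(u',v')-d(u',u)-d(v,v')\le d(u,v).\qquad\square$$

**Theorem 1, part (b)** Call an address $a$ of gate $k$ *live* if there is a $b$ such that $u^k_{ab}\not\sim s^k_a$ and $x(u^k_{ab})-x(s^k_a)\ge q$ for some $x\in Q$. Liveness does not depend on the secret. If $a$ is not live, its term in (4) is constant on $Q$.

We claim that each gate has at most $4q$ live addresses. Mark the classes independently and uniformly at random. Let $a$ be live, with witnesses $b$ and $x$. With probability $1/4$, the class of $u^k_{ab}$ is up and the class of $s^k_a$ is down. In that event $y=x+\delta$ satisfies the public constraints, and

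$$y(t^k_a)\ge y(u^k_{ab})\ge y(s^k_a)+q.$$

So $a$ is $q$-open for the lists $A_v+\delta(v)$. For every marking, Lemma 5(b) allows at most $q$ such addresses. Taking expectations proves the claim.

The set of minimizers is thus determined by the addresses $a_0$ and at most $4q$ entries per table. To obtain the minimum value we need one more number, the sum of the terms of $S$ at addresses that are not live. This is an integer in $[0,\Lambda)$.

A player of the game can simulate the algorithm by naming the live entries and guessing this integer uniformly for each of the $rP$ moves. All guesses are correct with probability $\Lambda^{-rP}$. By Lemma 7 and (6), the algorithm succeeds with probability at most $\Lambda^{rP}2^{-R}\le\varepsilon$. □

## 4 Unit weights

The feasible set of a unit energy is closed under componentwise maximum. The solver therefore returns the greatest feasible configuration in $A$, if there is one.

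### 4.1 Gates under a common ceiling

Fix $h\le H$. Suppose that a gate is *stretchable*: for every address $a$ it has a feasible configuration with labels in $[0,h]$, $x(s_a)=0$ and $x(t_a)=h$.

Take several copies of the gate and one more node $z$. Add the public constraints $x(z)\le h$ and $x(v)\le x(z)$ for all $v$. Each copy has a secret $(\lambda,a)$, consisting of a *level* $0\le\lambda<h$ and an address. The secret imposes

$$x(s_a)\le\lambda,\qquad x(z)\le x(t_a).\tag{8}$$

By stretchability, the global minimizer has $x(z)=h$. In each copy it has $x(s_a)=\lambda$ and $x(s_b)=h$ for $b\ne a$. It therefore determines all secrets.

The *outcome* of a move is the returned label of $z$, or "infeasible".

**Lemma 9.** *Suppose that a move has outcome $c$.*

*(a) Every copy with secret $(\lambda,a)$ and $\lambda<c$ has a configuration, drawn from its lists, that satisfies the gate and has $x(s_a)\le\lambda$ and $x(t_a)\ge c$. In particular, $a$ is $(c-\lambda)$-open.*

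*(b) The solver's answer is determined by the move, the value $c$, and the identities and secrets of the copies with $\lambda<c$.*

*Proof.* The returned configuration proves (a). For (b), the copies are independent once $x(z)=c$ is fixed. In a copy with $\lambda\ge c$, consider the greatest configuration in the lists that satisfies the public constraints. It satisfies the first constraint of (8) because $x(s_a)\le c$. It satisfies the second because it dominates the returned configuration. So it is the returned configuration of that copy, and its definition does not involve the secret. □

### 4.2 Moves with arbitrary lists

Lemma 5 only forces some nodes to have long lists. For Theorem 2 we need a gate that forces this on average.

**Lemma 10.** *There is a gate, stretchable for $h=H$, with $m\ge2$ addresses and $N$ inner nodes, where $2m<N=O(K^8)$, that has the following property. If the lists of the inner nodes have average length $w$, then for every integer $D\ge2$ at most $32wm/(D-1)$ addresses are $D$-open.*

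*Proof.* Choose a prime $p$ with $K\le p\le2K$. For $j=0,\dots,p-1$ put $e_j=(1,j,j^2)$. Let $Y_0$ and $Y$ be the sets of integer points in

$$[0,2p)\times[0,2p^2)\times[0,2p^3)\quad\text{and}\quad[0,4p)\times[0,4p^2)\times[0,4p^3),$$

respectively. The set of inner nodes is $Y\times\mathbb F_p^2$, and we call $\{g\}\times\mathbb F_p^2$ the *plane* at $g$. The *$j$-height* of $(g,\alpha,\beta)$ is the residue of $\beta-j\alpha$ in $\{0,\dots,p-1\}$. Within a plane, the nodes of a given $j$-height form a line of slope $j$.

For every $j$ and every integer $\rho\ge1$, add an arc of length 1 from a node at $g$ to a node at $g+\rho e_j$ whenever the $j$-height of the second is exactly one greater. We say that this arc has type $j$.

The addresses are the pairs $a=(g,j)$ with $g\in Y_0$. The planes of $a$ are those at $g+\rho e_j$ for $0\le\rho<2p$. Add arcs of length 0 from $s_a$ to all nodes of $j$-height 0 in these planes, and from all nodes of $j$-height $p-1$ in these planes to $t_a$. We have $m=8p^7$ and $N=8pm$.

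*Stretchability.* Fix $a=(g,j)$. The linear function $\phi(y)=j^2y_1-2jy_2+y_3$ is constant on the planes of $a$, and $\phi(e_i)=(i-j)^2$. So all inner arcs of a path from $s_a$ to $t_a$ have type $j$. Such a path has length $p-1\ge H$. Distances from $s_a$, truncated at $H$, give the required configuration.

*Counting labels.* Let $a=(g,j)$ be $D$-open with witness $x$. Let $\tau$ be an integer strictly between $x(s_a)$ and $x(t_a)$. Call a plane of $a$ *blocked* if $x$ equals $\tau$ on a whole line of slope $j$ in it.

At least $p$ of the $2p$ planes of $a$ are blocked. Otherwise, take $p$ unblocked planes in order, and choose in them nodes of $j$-heights $0,1,\dots,p-1$ with $x\ne\tau$. These nodes form a path. Along it $x$ starts below $\tau$, ends above $\tau$, and increases by at most one per step, which is impossible.

Call a triple $(g',j,\tau)$ *covered* if $\tau$ belongs to the list of every node on some line of slope $j$ in the plane at $g'$. Each $D$-open address supplies at least $p(D-1)$ covered triples. A triple is supplied by at most $2p$ addresses. So if $\nu$ addresses are $D$-open, at least $\nu(D-1)/2$ triples are covered.

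Within one plane, $k\le p$ lines of distinct slopes contain at least $kp-\binom k2\ge kp/2$ nodes. Summing over $g'$ and $\tau$ gives

$$wN\ge\frac p2\cdot\frac{\nu(D-1)}2.$$

Substituting $N=8pm$ proves the lemma. □

**Theorem 2** Apply section 4.1 with $h=H$ to $R$ copies of this gate. Choose all levels and addresses independently and uniformly. Then $n=1+R(N+2m)\le2RN$.

Let $\mathcal G$ be the event that at least $R/4$ copies have level at least $H/2$. Each copy has such a level with probability at least $1/3$. By Hoeffding's inequality, $\mathcal G$ fails with probability at most $e^{-R/72}$.

Fix an algorithm with total size less than $nH/2050$. Every move has size at least $n$, so it makes fewer than $H$ moves. There are at most $(K+1)^H$ possible sequences of outcomes.

Fix one such sequence $\gamma$, and run the algorithm as if its outcomes were $\gamma$. Let $c$ be the largest outcome so far, initially 0. We disclose all secrets with level below $c$ and construct the answers by Lemma 9(b), stopping if an answer cannot be constructed. This simulation agrees with the real run whenever the real outcomes are $\gamma$. Conditional on its state, the undisclosed secrets are independent and uniform subject to $\lambda\ge c$.

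Consider a move of the simulation that raises $c<H/2$ to $c+D$. Call it *cheap* if

$$\text{its size is less than }RN(D-1)/512.$$

In a cheap move $D\ge2$, and fewer than $R/8$ copies have average inner list length greater than $(D-1)/64$. On the event $\mathcal G$, at least $R/4$ copies are undisclosed. By Lemma 10, at least $R/8$ of these have at most half of their addresses $D$-open.

Each such copy has level exactly $c$, and an address that is not $D$-open, with probability at least $1/(2H)$. By Lemma 9(a), this rules out the outcome $c+D$. Therefore

$$\Pr[\mathcal G,\ \text{the outcomes are }\gamma,\ \text{some move is cheap}]\le He^{-R/(16H)}.$$

If the simulation ends with $c<H/2$, then on $\mathcal G$ at least $R/4$ addresses remain undisclosed. Hence in that case

$$\Pr[\mathcal G,\ \text{the outcomes are }\gamma,\ \text{the output is correct}]\le2^{-R/4}.$$

The remaining possibility is that $c$ reaches $H/2$ with no cheap move. A move that advances by $D$ and is not cheap has size at least

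$$\max\{n,\ n(D-1)/1024\}\ge nD/1025.$$

The total size would then be at least $nH/2050$, contrary to assumption.

Summing over $\gamma$, the success probability is at most

$$e^{-R/72}+(K+1)^H\big(He^{-R/(16H)}+2^{-R/4}\big).$$

This is at most $\varepsilon$ for a suitable $R=O(K^2\log(K/\varepsilon))$. □

### 4.3 Small graphs

**Theorem 3, part (b)** We use a gate with four addresses. For each three-element subset, fix an ordering $(i,j,a)$ and create new inner nodes $v_0,\dots,v_h$. Impose

$$x(v_0)\le x(s_a),\qquad x(v_{k+1})\le x(v_k)+1,\qquad x(t_a)\le x(v_h),$$

and $x(t_i)\le x(v_k)\le x(s_j)$ for all $k$.

The gate is stretchable. To stretch address $b$, set $x(s_b)=0$ and $x(t_b)=h$. Give the other $s$-terminals label $h$ and the other $t$-terminals label 0. On the path of $(i,j,a)$, use $x(v_k)=k$ if $b=a$, the constant $h$ if $b=i$, and the constant 0 otherwise.

For lists of length at most two and any $c$, at most two addresses $b$ admit a feasible configuration with $x(s_b)\le c-2$ and $x(t_b)\ge c$. Suppose that $i,j,a$ all did. The witness for $a$ takes the value $c-1$ at some node of their path. At that node the witness for $i$ is at least $c$, and the witness for $j$ is at most $c-2$. This requires three labels.

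Apply section 4.1 to $h$ copies, with public levels $0,\dots,h-1$ and independent uniform addresses. This uses $4h^2+12h+1\le17h^2\le n$ nodes. Fix any remaining nodes at 0.

We can describe a run of $r$ moves as follows. For each move, record its outcome (three possibilities). If the outcome is $c\ge1$, also record the address at level $c-1$ (four possibilities). By Lemma 9(a) and the preceding paragraph, each address at a level at most $c-2$ that has not been recorded yet costs one further bit. There are at most $h$ such bits in total.

By Lemma 9(b), this description determines the run and its output. So the algorithm succeeds on at most $12^r2^h$ of the $4^h$ secrets. Success probability $1/2$ forces $r\ge(h-1)/\log_212\ge(h-1)/4$. □

**Theorem 3, part (a)** An instance consists of a path of distinct nodes $v_0,\dots,v_p$ and the nonempty set $Z$ of remaining nodes. Its constraints are

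$$x(v_0)\le0,\qquad x(v_{i+1})\le x(v_i)+1,\qquad x(u)\le x(z)\le x(v_p)+1$$

for all $u\in\mathcal V$ and $z\in Z$. All nodes of $Z$ must have the same label. If $p\le K-2$, the minimizer gives label $i$ to $v_i$ and label $p+1$ to $Z$.

An adversary maintains a prefix $v_0,\dots,v_j$ of the path and a subset of $Z$. All other nodes are *free*. Initially only $v_0$ and one node $z_0\in Z$ are committed. Given a move, the adversary examines the labels $c\in A_{z_0}$ in decreasing order until it accepts one.

It rejects $c$ if a committed member of $Z$ lacks this label. Otherwise, if a free node lacks it, the adversary commits that node to $Z$ and rejects $c$.

If neither happens, it labels the prefix greedily. Each node receives its largest label that is at most $c$ and satisfies its path constraint. If some node has no such label, $c$ is rejected. Otherwise, let $y$ be the label of $v_j$, and use the first rule that applies.

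1. If $y\ge c-1$, accept.
2. If some free node has no label at most $y+1$, append it to the path and reject.
3. If $y=c-2$ and some free node has label $c-1$, append it with this label and accept.
4. Otherwise reject.

On acceptance, all nodes outside the prefix receive label $c$. If both labels are rejected, the answer is "infeasible".

These decisions are correct for every completion of the instance. This is immediate except in rule 4. There, each free node has a list $\{b,c\}$ with $b\le c-2$. Since $y\le c-2$, all later path nodes stay at or below $c-2$, so $Z$ cannot take label $c$. An accepted configuration is the greatest feasible one in which $Z$ has label $c$, and all larger labels have been rejected. It is therefore the solver's answer.

A move commits at most two nodes. After $r\le(\min\{n,K\}-4)/2$ moves, we have $j\le K-4$ and at least two free nodes. Append either of them to the path, and put all other free nodes in $Z$. This gives two instances that agree with all answers and have different minimizers. □

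## 5 Discussion

Theorems 1 and 2 determine the worst-case number of $q$-moves and the worst-case total size of moves. Three questions remain open.

First, Theorem 1 needs exponentially large weights. Our unit-weight bounds need hard constraints and the solver oracle. We do not know whether polynomially bounded weights permit polylogarithmically many moves with the full oracle.

Second, Theorem 3 leaves a gap between $\sqrt n$ and $n$ for randomized algorithms when $K$ is comparable to $n$.

Third, the grid embedding uses diagonal edges to cross wires. It gives no lower bound for planar 4-connected grids.

## Appendix: proof of Proposition 4

Convex MRF functions satisfy translation submodularity [18]: for all configurations $y,z$ and integers $\alpha\ge0$,

$$E(z)+E(y)\ge E\big((z-\alpha\mathbf 1)\vee y\big)+E\big(z\wedge(y+\alpha\mathbf 1)\big),\tag{9}$$

where $\vee$ and $\wedge$ denote componentwise maximum and minimum.

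We use induction on $r$. The case $r=0$ is trivial. Suppose that a global minimizer satisfies $x\le x^*\le x+\Delta\mathbf 1$, and let $y$ minimize $E$ over the box $C=[x,x+\ell\mathbf 1]$. If $\Delta\le\ell$, then $y$ is itself a global minimizer.

Assume $\Delta>\ell$. Since $y\wedge x^*\in C$, inequality (9) with $\alpha=0$ shows that $z=y\vee x^*$ is a global minimizer. It satisfies $y\le z\le x+\Delta\mathbf 1$.

Now take $\alpha=\Delta-\ell$. The configuration $(z-\alpha\mathbf 1)\vee y$ lies in $C$, so its energy is at least $E(y)$. By (9), $z\wedge(y+\alpha\mathbf 1)$ is a global minimizer. It lies between $y$ and $y+(\Delta-\ell)\mathbf 1$, as required. □

## References

[1] R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. *Algorithmica*, 39:189–208, 2004.

[2] J. Bioucas-Dias and G. Valadão. Phase unwrapping via graph cuts. In *IbPRIA*, 2005.

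[3] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 23(11), 2001.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

[5] D. Chakrabarty, Y. Chen, and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization. In *FOCS*, 2021.

[6] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Improved lower bounds for submodular function minimization. In *FOCS*, 2022.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[8] J. Chuzhoy and S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. *J. ACM*, 56(2), 2009.

[9] J. Darbon and M. Sigelle. A fast and exact algorithm for total variation minimization. In *IbPRIA*, 2005.

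[10] D. Gale. The game of Hex and the Brouwer fixed-point theorem. *Amer. Math. Monthly*, 86:818–827, 1979.

[11] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21:105–111, 1982.

[12] D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM*, 48:686–701, 2001.

[13] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *PAMI*, 25(10):1333–1336, 2003.

[14] V. Kolmogorov. Primal-dual algorithm for convex Markov random fields. Technical Report MSR-TR-2005-117, Microsoft Research, 2005.

[15] V. Kolmogorov and A. Shioura. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization*, 6:378–393, 2009.

[16] M. P. Kumar, O. Veksler, and P. H. S. Torr. Improved moves for truncated convex models. *JMLR*, 12:31–67, 2011.

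[17] V. Lempitsky, C. Rother, S. Roth, and A. Blake. Fusion moves for Markov random field optimization. *PAMI*, 32(8), 2010.

[18] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[19] K. Murota and A. Shioura. Exact bounds for steepest descent algorithms of L-convex function minimization. *Operations Research Letters*, 42:361–366, 2014.

[20] C. H. Papadimitriou and M. Sipser. Communication complexity. *J. Computer and System Sciences*, 28:260–269, 1984.

[21] S. Sakaue and T. Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. In *NeurIPS*, 2022.

[22] M. Saks, A. Samorodnitsky, and L. Zosin. A lower bound on the integrality gap for minimum multicut in directed networks. *Combinatorica*, 24:525–530, 2004.

[23] D. Schlesinger and B. Flach. Transforming an arbitrary minsum problem into a binary one. Technical Report TUD-FI06-01, TU Dresden, 2006.
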